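# Tournaments not inducible by $k$ voters: the threshold to second order for large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

How long can an agenda become before a committee of $k$ voters is unable to produce some pattern of pairwise majorities on it? For odd $k$, write $N(k)$ for the order of the smallest tournament that is the majority tournament of no $k$ voters. Chindelevitch and Harutyunyan recently proved $13\le N(5)\le 22$. We bound $N(k)$ from both sides for all sufficiently large odd $k$, and the two bounds share their first two terms:
$$N(k)=2k\log_2k-2k\log_2\log_2k+O(k\log\log\log k).$$
The classical upper bound, obtained by counting profiles, has a second term of the opposite sign. We also show that for every sufficiently large odd $k$ there is an order at which all tournaments arise from $k$ voters, while almost none arises with unit margin. The proofs use no computation. They are asymptotic, and do not narrow the interval for $N(5)$.

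**Keywords:** majority voting; tournaments; McGarvey's theorem; entropy; anti-concentration

## 1. Introduction

A *profile* on a finite set of alternatives is a list of linear orders, one for each voter. If the number of voters is odd, directing every pair from the alternative that most voters prefer to the other gives the *majority tournament*. A tournament $T$ is *$k$-inducible* if it arises in this way from $k$ voters, whose profile is then a *witness* for $T$. The *margin* $\operatorname{mg}(u,v)$ is the number of voters ranking $u$ above $v$ minus the number ranking $v$ above $u$. A witness has *unit margin* if every arc has margin $1$.

A large enough electorate can produce any tournament (McGarvey 1953), but a committee of fixed size cannot. Let $N(k)$ be the smallest order of a tournament that is not $k$-inducible. It is known that $N(3)=8$ (Shepardson and Tovey 2009; Eggermont et al. 2013), and the main theorem of Chindelevitch and Harutyunyan (2026a) is $13\le N(5)\le22$. For general $k$, the bounds of Stearns (1959) and of Erdős and Moser (1964) fix the order of magnitude:
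$$c\,k\log k\;\le\;N(k)\;\le\;2k\log k+2k\log\log k+O(k).\tag{1}$$
Here $c>0$ is a constant, and all logarithms are to base $2$. The upper bound compares the $(n!)^k$ profiles with the $2^{\binom n2}$ tournaments on $n$ alternatives.

This paper moves both ends of (1) until they agree to second order.

**Theorem 1.1.** *As $k\to\infty$ through odd values,*
$$N(k)=2k\log k-2k\log\log k+O(k\log\log\log k).$$

A second result concerns margins. Three voters first need a margin above $1$ on nine alternatives, which is beyond $N(3)$. Five voters need one for the Paley tournament on $19$ vertices, and Chindelevitch and Harutyunyan (2026a) give evidence that this comes before $N(5)$. We prove that unit margin does fail first for every large committee.

**Theorem 1.2.** *Let $k$ be odd and sufficiently large, and let $n=\lfloor 2k\log k-3k\log\log k\rfloor$. Every tournament on $n$ vertices is $k$-inducible, but less than a fraction $2^{-n}$ of the labelled tournaments on $n$ vertices have a $k$-voter witness with all margins at most $k^{1/4}$.*

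Both theorems need $k$ to exceed a constant that we have not computed, and neither improves the numerical bounds at $k=5$.

### 1.1 Why counting overshoots

The following picture is informal. A ranking holds about $\log n$ bits per alternative, and the counting bound would be tight if nearly all of them showed in the majorities. Two separate amounts of $\log\log n$ bits are lost.

First, if two alternatives both vary freely and are often ranked near each other, their margin tends to be large. A typical tournament leaves room for few large margins, so the alternatives must be kept apart, in about $\log n$ groups. Second, the order of nearby alternatives seldom decides a majority, so a voter's ranking within a run of about $\log n$ places is mostly wasted. Our construction incurs these two losses and only lower-order ones besides.

### 1.2 Contributions

1. **A construction that is optimal to second order** (Section 3.1). For large $n$, every tournament on $n$ vertices arises from $n/\bigl(2\log n-(4+o(1))\log\log n\bigr)$ voters.

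2. **A matching obstruction, stronger than counting** (Section 3.2). Almost every tournament on $n$ vertices needs $n/\bigl(2\log n-(4-o(1))\log\log n\bigr)$ voters.

3. **Small margins cost more** (Section 3.3). If all margins must be at most $k^{1/4}$, the constant $4$ in the obstruction can be replaced by $6$.

### 1.3 Related work

The closest earlier upper bounds on $N(k)$ for general $k$ all come from counting. Bachmeier et al. (2019) tabulate such bounds for small $k$. Chindelevitch and Harutyunyan (2026b) improve them for odd $k\le21$, by showing that $k-1$ voters and the out-degrees determine the tournament. Removing one voter from the count changes (1) by only $O(\log k)$.

On the constructive side, cancelling unwanted votes by opposite rankings goes back to McGarvey and Stearns, and was refined by Fiol (1992). The use of blocks of logarithmic size is due to Erdős and Moser. Lemma 2.3 is modelled on Alon's (2002) realization of tournaments with relative margins of order $1/\sqrt n$, and on the majority strategy for the Gale–Berlekamp switching game.

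Section 3.2 borrows two ideas. Conditioning on a few variables to make the others nearly pairwise independent is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Estimating a Fourier coefficient one coordinate at a time is how Rao and Yehudayoff (2022) prove anti-concentration for inner products. Lemma 2.5 adapts that idea to sums of comparisons, using a two-sided conditioning familiar from communication complexity.

Section 2 collects the tools, Section 3 proves the theorems, and Section 4 lists open problems. Appendix A proves Lemma 2.5.

## 2. Preliminaries

Throughout, $n$ is sufficiently large, $[n]=\{1,\dots,n\}$, and
$$L=\log n,\qquad\lambda=\log L.$$
Implied constants are absolute, and $c$ in an estimate denotes a positive absolute constant.

Margins add when profiles are joined, and an order together with its reverse contributes nothing. Hence a $k$-inducible tournament is $(k+2)$-inducible with the same margins. Inducibility also passes to subtournaments.

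We use the bounded differences inequality (McDiarmid 1989). If changing the $i$-th of several independent variables changes a function by at most $c_i$, then the function deviates from its mean by $z$ or more with probability at most $2\exp(-2z^2/\sum c_i^2)$.

### 2.1 Tools for building profiles

**Lemma 2.1 (corrections).** *Let $D$ be an oriented graph. In each case below, an even number of voters can give margin $0$ to all non-adjacent pairs and the stated margin to all arcs.*

*(a) If every non-trivial component is a complete bipartite graph directed from one side to the other, two voters give margin $2$.*

*(b) If $D$ has $a$ arcs, $O(\sqrt a)$ voters give margin $2$.*

*(c) If every component has at most $m\ge2$ vertices, $O(m/\log m)$ voters give a positive margin.*

*Proof.* (a) Let the components be directed from $A_i$ to $B_i$, with $B_i$ empty for an isolated vertex. Take the orders $A_1B_1\cdots A_rB_r$ and $A_rB_r\cdots A_1B_1$, ranking each set in opposite ways in the two.

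(b) At most $2\sqrt a$ vertices have degree above $\sqrt a$, and their arcs split into at most $4\sqrt a$ in-stars and out-stars. The other arcs split greedily into at most $2\sqrt a$ matchings. Apply (a) to each.

(c) Erdős and Moser (1964) proved that every oriented graph on $m$ vertices is the strict majority relation of $O(m/\log m)$ voters, with non-adjacent pairs tied. Apply this to each component, double the voters, and pad the profiles to a common size. Concatenate the rankings, listing the components in one order for half of the voters and in the opposite order for the rest. $\blacksquare$

**Lemma 2.2 (matchings).** *Consider a random bipartite graph with $h$ vertices on each side, whose edges appear independently, each with probability at least $d/h$. The expected number of vertices of one side missed by a maximum matching is at most $11he^{-d/4}$.*

*Proof.* Suppose $\Delta\ge1$ vertices are missed. König's theorem gives sets on opposite sides, of sizes $i\le j$ with $i+j=h+\Delta$, joined by no edge. Then $i\ge\Delta$, $j\ge h/2$ and $h-j\le i$. Put $z=2he^{1-d/4}$. For a given $i$, such sets exist with probability at most $2(eh/i)^{2i}e^{-di/2}=2(z/2i)^{2i}$. Hence
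$$\mathbb E\Delta\le z+\sum_{i>z}2i(z/2i)^{2i}\le 2z.\qquad\blacksquare$$

Define $\chi$ on $\mathbb Z_3$ by $\chi(0)=0$, $\chi(1)=1$, $\chi(2)=-1$, and let $\overline\alpha\in\{0,1,2\}$ represent $\alpha\in\mathbb Z_3$. The Condorcet cycle is the identity
$$\sum_{\tau\in\mathbb Z_3}\operatorname{sgn}\bigl(\overline{\alpha+\tau}-\overline{\beta+\tau}\bigr)=\chi(\alpha-\beta).\tag{2}$$

**Lemma 2.3 (cyclic bias).** *Let $D$ be an oriented graph with at most $a$ arcs, where $a\ge1$. There is a random map $\xi$ from its vertices to $\mathbb Z_3$ such that $\mathbb E\chi(\xi_v-\xi_u)$ is at least $c\,a^{-1/4}$ for every arc $v\to u$, and is $0$ for every non-adjacent pair.*

*Proof.* Repeatedly delete a vertex of least degree, and let it *own* the arcs deleted with it. Each vertex owns at most $\sqrt{2a}$ arcs. Put $S_{vu}=1$ if $v$ owns $v\to u$, $S_{vu}=-1$ if $v$ owns $u\to v$, and $S_{vu}=0$ otherwise.

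Choose a uniformly random set $U$ of vertices, and independent uniform signs $\epsilon_u$ for $u\in U$. For $v\notin U$, let $\epsilon_v$ be the sign of $\sum_{u\in U}S_{vu}\epsilon_u$, with a fair coin breaking ties. Put $\xi_v=0$ if $\epsilon_v=-1$. If $\epsilon_v=1$, put $\xi_v=1$ for $v\in U$ and $\xi_v=2$ for $v\notin U$.

Condition on $U$. Every sign is then unbiased. If $u$ and $v$ lie on the same side, $\chi(\xi_v-\xi_u)=\pm(\epsilon_v-\epsilon_u)/2$ has mean $0$. If $u\in U$ and $v\notin U$, then
$$\chi(\xi_v-\xi_u)=(-1+\epsilon_u+\epsilon_v+3\epsilon_u\epsilon_v)/4.$$
Here $\mathbb E\epsilon_u\epsilon_v=0$ if $S_{vu}=0$. Otherwise, let $d\le\sqrt{2a}$ be the number of non-zero terms defining $\epsilon_v$. By symmetry, $S_{vu}\mathbb E\epsilon_u\epsilon_v$ is $1/d$ times the expected absolute value of a sum of $d$ random signs, which is at least $(2d)^{-1/2}$.

Now average over $U$. Since $\chi$ is odd, the constant $-1/4$ cancels against the case $v\in U$, $u\notin U$, and the claim follows. $\blacksquare$

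### 2.2 Tools for ruling profiles out

Entropy $H$, mutual information $I$ and relative entropy $D(P\|Q)$ are measured in bits.

**Lemma 2.4 (change of measure).** *If $D(P\|Q)\le\iota$, then every event $E$ and every $\beta>0$ satisfy*
$$Q(E)\le2P(E)+2\iota\qquad\text{and}\qquad\beta P(E)\le\iota+2^{\beta+1}Q(E).$$

*Proof.* The first follows from the Hellinger bound $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le D(P\|Q)$. The second is the variational inequality $\mathbb E_PF\le D(P\|Q)+\log\mathbb E_Q2^F$ with $F=\beta\mathbf 1_E$. $\blacksquare$

For $x,y\in[R]^k$ put $M(x,y)=\sum_j\operatorname{sgn}(x_j-y_j)$. Suppose that $x$ and $y$ are independent random vectors, and let
$$f_j(a)=\Pr(x_j=a\mid x_{>j}),\qquad g_j(a)=\Pr(y_j=a\mid y_{<j}).$$
Given thresholds $\Lambda,\Lambda'\ge1$, obtain $\tilde f_j$ from $f_j$ by replacing all values above $\Lambda/R$ with $0$. Obtain $\tilde g_j$ from $g_j$ in the same way, using $\Lambda'/R$. The *overlap* is the random variable
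$$\Omega=\frac Rk\sum_{j=1}^k\sum_{a=1}^R\tilde f_j(a)\tilde g_j(a),$$
which is at most $\min(\Lambda,\Lambda')$. We say that $x$ and $y$ *collide* if, for some $j$ and $a$, we have $x_j=y_j=a$ and $\tilde f_j(a)\tilde g_j(a)>0$.

**Lemma 2.5 (anti-concentration).** *Let $2\le k\le R$, $u\ge1$, $\varepsilon>0$ and $\Lambda_*=\max(\Lambda,\Lambda')$. Then*

*(a) $\mathbb E\bigl[\Omega\,\mathbf 1\{|M(x,y)|\le u\}\bigr]=O\bigl(\Lambda_*(u\log k/\sqrt k)^{1/4}+\Lambda_*^2/R\bigr)$;*

*(b) $\Pr(x\text{ and }y\text{ collide, and }\Omega\le\varepsilon^2)\le2\varepsilon$.*

The proof is in Appendix A.

## 3. Results

### 3.1 Below the threshold, every tournament is inducible

**Theorem 3.1.** *If $n$ is sufficiently large, $k$ is odd and $n\le2k(L-2\lambda-10\log\lambda)$, then every tournament $T$ on $n$ vertices is $k$-inducible.*

*Proof.* **Step 1: parameters.** Put
$$s=\lfloor L-3\lambda-6\log\lambda\rfloor,\qquad s'=\lfloor\lambda-3\log\lambda\rfloor,\qquad q=\lceil s/s'\rceil.$$
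Let $t$ be the least multiple of $q+1$ with $t\ge L\lambda^2$, and let $h$ be the least multiple of $3$ with $4t^2sh\ge n$. Extend $T$ arbitrarily to $n'=4t^2sh=n+O(L^4)$ vertices.

Split the vertices into *groups* $G_z$, $z\in\mathbb Z_{2t}$, of size $m=2tsh$. Split each group into *parts* $G_{z,y}$, $y\in\mathbb Z_t$, of size $2sh$. The main profile will have
$$k_0=\frac{2t^2hq}{q+1}=\frac{n'}{2(s+s/q)}$$
voters, and we add $O(n/L^2)=O(k_0/L)$ more, for an odd total. Since $s/q\ge s'-1$, that total is at most
$$\frac n{2(L-2\lambda-9\log\lambda-O(1))}\le k,$$
as required. From $q\sim L/\lambda$, $t\sim L\lambda^2$ and $h\sim n/(4L^3\lambda^4)$ we also get
$$h2^{-s},\quad q2^{-s'},\quad k_0/m\ \ge\ c\lambda^2.\tag{3}$$
Call a quantity *negligible* if it is $O(e^{-c\lambda^2})$. Such a quantity is $o(L^{-16})$.

**Step 2: one session.** A *session* takes a group $B$, whose vertices are the *movers*, and disjoint parts $A_0,\dots,A_q$ outside $B$, whose vertices are the *references*. It builds $2qh$ voters $(l,i,\pm)$, with $l\in[q]$ and $i\in[h]$. Voter $(l,i,\pm)$ ranks $B\cup A_0\cup A_l$.

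For $l\ge1$, split $A_l$ into $h$ *large blocks* of size $2s$, and divide these into three ordered *zones* of $h/3$ blocks. Split $A_0$ into *small blocks* $A_0(p,d)$, with $p\in[h]$ and $d\in[q]$, of size at most $2s'$.

In each block $A$ fix a subset $A^\circ$ of size $\lfloor|A|/2\rfloor$. A *cut* of $A$ is a subset that contains $A^\circ$ or is contained in it. A large block has at most $2^{s+1}$ cuts, and a small one at most $2^{s'+1}$. For a mover $v$, let $Y=\{w\in A:w\to v\}$ and define the cuts
$$C^+(v,A)=A^\circ\cup Y,\qquad C^-(v,A)=A^\circ\setminus Y.$$
They satisfy $\mathbf 1_{C^+}-\mathbf 1_{C^-}=\mathbf 1_Y$.

Give an independent uniform *label* in $[0,1]$ to every block and to every voter–mover pair. List the large blocks of $A_l$ by zone, and within a zone by label, as $A_l(1),\dots,A_l(h)$.

For each $(l,i)$, draw an independent uniform cut in every block of $A_0\cup A_l$. The *template* $(l,i)$ is a linear order of $A_0\cup A_l$ with marked gaps, consisting of *cells* $p=1,\dots,h$ in turn. Cell $p$ contains, in this order:

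- the cut of $A_l(p)$;
- the blocks $A_0(p,d)$ sorted by label, each written as its cut, then the *gap* $(p,d)$, then the rest of the block;
- the rest of $A_l(p)$.

Voter $(l,i,+)$ follows the template and voter $(l,i,-)$ follows its exact reverse. Each mover $v$ is placed in one gap of each voter. This is done separately for the two signs, in three stages.

1. For each $l$, divide the $h$ voters of the given sign into triples. Each triple draws its own copy of the map $\xi$ of Lemma 2.3 for $T[B]$, shared by all movers. Its three voters send $v$ to the zones at heights $\overline{\xi_v}$, $\overline{\xi_v+1}$ and $\overline{\xi_v+2}$, where height is counted from the bottom of that voter's ranking. Each zone receives $v$ from exactly $h/3$ voters.

2. Match these voters bijectively to the blocks of the zone, maximizing the number of blocks $A$ whose voter has the cut $C^\pm(v,A)$. The choice ignores all labels. Each cell $p$ now receives $v$ from one voter for each $l$, namely the one matched to $A_l(p)$.

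3. Match those $q$ voters bijectively to the blocks $A_0(p,d)$ by the same criterion, ignoring the labels of small blocks and of movers. The voter matched to $A_0(p,d)$ puts $v$ in gap $(p,d)$.

Movers in the same gap are ranked by their labels for that voter.

Two references receive margin $0$ from the session. For a reference $w$ and a mover $v$, the two voters of a template containing $w$ contribute
$$2\bigl(\mathbf 1\{w\text{ precedes }v\text{'s gap for }+\}-\mathbf 1\{w\text{ precedes }v\text{'s gap for }-\}\bigr)$$
to $\operatorname{mg}(w,v)$, where precedence refers to the template.

If $w\in A_l(p)$, then for this $l$ every cell is used once by each sign, so the terms from cells other than $p$ cancel. If $w\in A_0(p,d)$, then over the whole session every gap is used once by each sign. Each gap other than $(p,d)$ lies on the same side of $w$ in all templates, so its terms cancel too.

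In both cases the total is $2(\mathbf 1_C(w)-\mathbf 1_{C'}(w))$, where $C$ and $C'$ are the cuts of the two voters matched to the block of $w$. It always lies in $\{0,\pm2\}$. When both cuts are the desired ones, it equals
$$2\cdot\mathbf 1\{w\to v\}.\tag{4}$$
Otherwise we say that the pair $(v,w)$ *fails*.

Given the earlier stages, the desired cuts in stages 2 and 3 occur independently, with probabilities at least $2^{-s-1}$ and $2^{-s'-1}$ respectively. By Lemma 2.2 and (3), the expected fraction of mover–reference pairs that fail is negligible.

**Step 3: the schedule.** For $z\in\mathbb Z_{2t}$ and $r,\sigma\in\mathbb Z_t$, put $A(z,r,\sigma)=G_{x,z+\sigma}$, where $x\in\mathbb Z_{2t}$ is determined by $x\equiv r\pmod t$ and $z-x\in\{0,\dots,t-1\}$. For fixed $r$ and $\sigma$, distinct $z$ give distinct parts.

There is one *round* for each $r\in\mathbb Z_t$ and each multiple $\sigma$ of $q+1$ in $\{0,\dots,t-1\}$. In it, every group $G_z$ with $z\not\equiv r,r+1\pmod t$ runs an independent session with
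$$A_0=A(z,r+1,\sigma),\qquad A_l=A(z,r,\sigma+l)\quad(l\in[q]).$$

For fixed $l$, the sets $G_z\cup A_0\cup A_l$ of these sessions are disjoint. Let the unused vertices form one more set. Concatenate the rankings $(l,i,+)$ of all these sets into one voter. Do the same for $(l,i,-)$, listing the sets in the opposite order and reversing the unused set. Votes between different sets, and inside the unused set, then cancel. The $t^2/(q+1)$ rounds use $k_0$ voters.

Vertices $v\in G_z$ and $w\in G_{x,y}$ can meet as mover and reference only if $z-x\in\{1,\dots,t-1\}$. The only possible round is determined by $x$ and $y-z$: it has $r\equiv x-1$ if $q+1$ divides $y-z$, and $r\equiv x$ otherwise. So a pair from different groups meets at most once, and has margin in $\{0,\pm2\}$.

If $z-x\in\{2,\dots,t-2\}$, the pair meets exactly once, and we call the two groups *far*. Any other two groups are *near*. Each group is near five others.

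**Step 4: arcs inside a group.** Fix an arc $v\to v'$ inside a group. Rounds in which the group does not move contribute $0$ to its margin. Divide the remaining votes into four sums, according to whether the voter places $v$ and $v'$ in different zones, in different cells of one zone, in different gaps of one cell, or in the same gap.

By (2), the first sum consists of at least $k_0/4$ independent terms $\chi(\xi_v-\xi_{v'})$. By Lemma 2.3 its mean is at least $ck_0/\sqrt m$, which by (3) is at least $c\lambda\sqrt{k_0}$.

In each of the other three sums, every vote is decided by comparing two labels: those of large blocks, small blocks and movers, respectively. Which comparisons are made does not depend on the labels of that kind, so we may condition on it. The sum then has mean $0$ and involves at most $2k_0$ labels. Each label occurs in at most four comparisons, because each block is matched once per mover and sign.

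Each of the four sums therefore deviates from its mean by $z$ or more with probability at most $2\exp(-z^2/(64k_0))$. Call the arc *weak* if its margin is below $\sqrt{k_0}$. This has negligible probability, and the margin is below $-L\sqrt{k_0}$ with probability $o(n^{-2})$.

By Markov's inequality and a union bound, we can fix an outcome in which at most $n^2/L^{16}$ pairs fail, at most $n^2/L^{16}$ arcs are weak, and no arc inside a group has margin below $-L\sqrt{k_0}$.

**Step 5: corrections.** Apply Lemma 2.3 to the graph of weak arcs, and take $k_1=\lceil k_0/L^2\rceil$ independent copies of $\xi$. For each copy and each $\tau\in\mathbb Z_3$, add two voters. They list the groups in opposite orders and sort each group by decreasing $\overline{\xi_v+\tau}$, breaking ties in opposite ways.

By (2), these voters add $2\sum\chi(\xi_v-\xi_{v'})$ inside groups and $0$ between groups. On a weak arc the mean of this addition is at least $ck_1L^4/\sqrt n\ge cL^{3/2}\sqrt{k_0}$, and on any other arc it is $0$. With positive probability all deviations are $O(\sqrt{k_1L})=o(\sqrt{k_0})$. For such a choice, every arc inside a group has margin greater than $1$.

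Next add a single voter who lists the groups consecutively. With $O(t^2)$ further voters from Lemma 2.1(a), arrange that this addition gives $\operatorname{mg}(v,w)=1$ whenever $v\in G_z$, $w\in G_x$ and $z-x\in\{2,\dots,t-2\}$. By (4), every pair from far groups that did not fail now has the correct majority. Every pair from different groups has margin at most $3$ in absolute value.

Two copies of Lemma 2.1(b) correct the failed pairs from far groups, using $O(n/L^8)$ voters. Finally, the near pairs of groups split into at most nine matchings. Four copies of Lemma 2.1(c) for each matching correct the arcs between near groups, using $O(m/\log m)$ voters.

This step adds an odd number of voters, $O(n/L^2)$ in all, and $k_0$ is even. $\blacksquare$

### 3.2 Above the threshold, almost no tournament is inducible

**Theorem 3.2.** *If $n$ is sufficiently large, $k$ is odd and $n\ge2k(L-2\lambda+7\log\lambda)$, then less than a fraction $2^{-n}$ of the tournaments on $[n]$ are $k$-inducible.*

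*Proof.* By padding, we may take $k$ to be the largest odd integer allowed, so that $n/(3L)\le k\le n/L$. Suppose the conclusion is false. Choose $T$ uniformly among the $k$-inducible tournaments on $[n]$, and then choose a witness for $T$ uniformly. Thus
$$H(T)\ge\binom n2-n.\tag{5}$$

Put $R=\lceil n\lambda^2/L\rceil$ and $b=\lceil L/\lambda^2\rceil$. Divide the $n$ places of a ranking into $R$ consecutive *bins*, as equal as possible, numbered from the bottom. Each has size at most $b$. Let $X_v\in[R]^k$ list the bins of $v$. The sequence $X=(X_1,\dots,X_n)$ is exchangeable. We use two simple facts repeatedly:

- $M(X_v,X_w)$ differs from $\operatorname{mg}(v,w)$ by at most the number of bins that $v$ and $w$ share;
- at most $nkb/z$ pairs share more than $z$ bins.

Define $\delta\ge0$ by $H(X)=nk(\log R-\delta)$. Since $H(T\mid X)\le nk\log b$, we have $H(T)\le nk(L+1-\delta)$. If $\delta>3\lambda$, this contradicts (5). We therefore assume $\delta\le3\lambda$.

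**Step 1: pinning.** Fix an integer $J$ with $1\le J\le n/\lambda$; we shall use two different values. For $0\le p<n$ let
$$d_p=k\log R-H(X_{p+1}\mid X_1,\dots,X_p).$$
These numbers are non-negative and sum to $\delta nk$. By exchangeability,
$$d_{p+1}-d_p=I(X_{p+1};X_{p+2}\mid X_1,\dots,X_p)\ge0.$$
Hence $d_J\le\delta nk/(n-J)$, and some $p<J$ satisfies
$$d_p\le(\delta+6)k,\qquad d_{p+1}-d_p\le\iota:=6k\lambda/J.$$

Put $Z=(X_1,\dots,X_p)$, and let $\mu$ be the conditional law of $X_{p+1}$ given $Z$. Let $P$ be the law of $(Z,x,y)=(Z,X_v,X_w)$, which is the same for all distinct $v,w>p$. Let $Q$ be the law in which $x$ and $y$ are instead drawn independently from $\mu$, given $Z$. Then $D(P\|Q)\le\iota$. Under $Q$, Lemma 2.5 applies conditionally on $Z$.

With $\log^+=\max(\log,0)$, define
$$\phi_j(x)=\log^+\bigl(R\,\mu(x_j\mid x_{>j})\bigr),\qquad\gamma_j(x)=\log^+\bigl(R\,\mu(x_j\mid x_{<j})\bigr).$$
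With $\log$ in place of $\log^+$, either family of expectations would sum to $d_p$, by the chain rule. Each negative part has expectation below $1$, because $z\log(1/z)<1$ for $z>0$. Thus
$$\frac1k\sum_j\mathbb E\phi_j(x)\le\delta+7,\qquad\frac1k\sum_j\mathbb E\gamma_j(x)\le\delta+7.\tag{6}$$

**Step 2: large margins are rare.** Put $u=\sqrt k/L^{29}$. We claim that
$$P(|M(x,y)|>u)=O(\lambda/L).\tag{7}$$

Take any profile and divide each ranking into $r=\lceil L^{61}\rceil$ nearly equal intervals. Select each voter independently with probability $1/L$. Estimate the margin of a pair by weighting its votes: weight $1$ if the voter puts the pair in different intervals, and otherwise weight $L$ or $0$ according as the voter is selected or not.

These estimates are unbiased, and their variances sum to at most $Lkn^2/r$. So some selection has at most $3k/L$ voters and total squared error at most $3Lkn^2/r$. Fix such a selection for each profile. Call a pair *misjudged* if its error exceeds $u/3$. There are at most $27n^2/L^2$ misjudged pairs.

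Let $\Sigma$ record the intervals, the selected voters with their full rankings, and the misjudged pairs. Then $H(\Sigma)=O(nk\lambda)$. Let $F$ be the set of pairs that are not misjudged and whose estimate exceeds $u/3$ in absolute value. The record $\Sigma$ determines $F$ and the arcs of $T$ on $F$, so
$$H(T)\le O(nk\lambda)+\binom n2-\mathbb E|F|.$$
By (5), $\mathbb E|F|=O(nk\lambda)$. A pair with $|M(X_v,X_w)|>u$ lies in $F$, is misjudged, or shares more than $u/3$ bins. The expected number of such pairs is therefore $O(nk\lambda)$, and exchangeability gives (7).

**Step 3: the first loss.** Take $J=\lfloor n/\lambda\rfloor$, so that $\iota=O(\lambda^2/L)$. Put $K=2^{\delta+8}=O(L^3)$, and choose $j\in[k]$ uniformly.

By (6) and Markov's inequality, $\phi_j(x)+\gamma_j(x)\le2\log K$ with probability at least $1/(\delta+8)$. So for one of the choices $(\Lambda,\Lambda')=(K,K^2)$ and $(K^2,K)$, the event
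$$\mathcal A_j=\{\phi_j(x)\le\log\Lambda,\ \gamma_j(x)\le\log\Lambda'\}$$
has probability at least $1/(8\lambda)$. Define $\Omega$ with these thresholds, so that $\Omega\le K$.

Let $\pi_j(a)=\Pr(x_j=a,\ \mathcal A_j\mid Z)$. Under $Q$ and given $Z$, the variables $\tilde f_j(a)$ and $\tilde g_j(a)$ are independent, and each has mean at least $\pi_j(a)$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E_Q\Omega\ \ge\ \frac1k\sum_j\mathbb E\Bigl[R\sum_a\pi_j(a)^2\Bigr]\ \ge\ \frac1k\sum_j\mathbb E\Bigl[\Bigl(\sum_a\pi_j(a)\Bigr)^2\Bigr]\ \ge\ \frac1{64\lambda^2}.$$

By Lemma 2.5(a), the event $|M|\le u$ contributes only $O(L^6\cdot L^{-7})$ to this expectation. Hence $K\cdot Q(|M|>u)\ge c/\lambda^2$. On the other hand, (7) and Lemma 2.4 give $Q(|M|>u)=O(\lambda^2/L)$. So $K\ge cL/\lambda^4$, that is,
$$\delta\ge\lambda-4\log\lambda-O(1).\tag{8}$$

**Step 4: close pairs are seldom nearly tied.** In this step $J$ is arbitrary again. Call $v$ *heavy for voter $j$* if $v\le p$, or if $\phi_j(X_v)$ or $\gamma_j(X_v)$ exceeds $L/40$. Otherwise call it *light for $j$*. By (6),
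$$\mathbb E\,\#\{(v,j):v\text{ is heavy for }j\}\le Jk+O(nk\lambda/L).\tag{9}$$

Call $v$ and $w$ *linked* if $|M(X_v,X_w)|\le n^{1/4}$ and they share a bin of some voter for whom both are light. The vectors of a linked pair collide, for the thresholds $\Lambda=\Lambda'=n^{1/40}$. With these thresholds, Lemma 2.5(a) gives
$$\mathbb E_Q\bigl[\Omega\,\mathbf 1\{|M|\le n^{1/4}\}\bigr]\le n^{1/40-1/16+o(1)}\le n^{-1/30}.$$

Take $\varepsilon=n^{-1/90}$. By Markov's inequality and Lemma 2.5(b), the $Q$-probability of colliding with $|M|\le n^{1/4}$ is at most $n^{-1/30}/\varepsilon^2+2\varepsilon=3n^{-1/90}$. Apply Lemma 2.4 with $\beta=L/180$. Since $\iota\ge1/L$, we obtain
$$\mathbb E\,\#\{\text{linked pairs}\}=O(n^2\iota/L).\tag{10}$$

**Step 5: the second loss.** Take $J=\lceil k\lambda\rceil$, so that $\iota\le6$. Which vertices are heavy and which pairs are linked is determined by $X$. Given $X$, record:

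- the order inside every bin that contains a vertex heavy for its voter;
- the arc of $T$ on every pair that is linked or shares more than $n^{1/4}$ bins.

A bin costs at most $b\log b=O(L/\lambda)$ bits. By (9) and (10), the expected length of the record is $O(nk)$.

The record and $X$ determine $T$. Indeed, take a pair whose arc was not recorded. If the order was recorded in every bin that the pair shares, all its votes are known. Otherwise the pair shares a bin in which both vertices are light. As it is not linked, $|M|>n^{1/4}$. It shares at most $n^{1/4}$ bins, so the sign of $M$ gives the arc.

Hence $H(T\mid X)=O(nk)$, and
$$H(T)\le nk\bigl(L-\lambda+2\log\lambda-\delta+O(1)\bigr).\tag{11}$$
Combining (5), (8) and (11) gives $n\le2k(L-2\lambda+6\log\lambda+O(1))$, contrary to the hypothesis. $\blacksquare$

### 3.3 Small margins fail earlier

**Theorem 3.3.** *If $n$ is sufficiently large, $k$ is odd and $n\ge2k(L-3\lambda+7\log\lambda)$, then less than a fraction $2^{-n}$ of the tournaments on $[n]$ have a $k$-voter witness with all margins at most $k^{1/4}$.*

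*Proof.* Suppose not, and repeat the preceding proof using only such tournaments and witnesses. Padding preserves margins, and $\delta>3\lambda$ again contradicts (5). So (5) and (9)–(11) hold. We strengthen (8).

Take $J=\lfloor n/\lambda\rfloor$. Let $\Gamma$ be the graph of pairs that are linked or share more than $n^{1/4}/2$ bins. All margins are at most $n^{1/4}/2$, so two vertices that share a bin and are both light for its voter are adjacent in $\Gamma$.

By (10), $\Gamma$ has $O(n^2\lambda^2/L^2)$ edges in expectation. Subadditivity and concavity of entropy give $H(\Gamma)=O(n^2\lambda^3/L^2)=O(nk)$. Put $\Delta=n\lambda^3/L^2$. The expected number of vertices of degree above $\Delta$ is $O(n/\lambda)$.

Shuffle each bin uniformly and independently, obtaining a profile $\Pi$ with
$$H(\Pi)\ge H(X)+nk(\log b-O(1))\ge nk(L-\delta-O(1)).$$

Call $(v,j)$ *ordinary* if $v$ has degree at most $\Delta$, its successor in the $j$-th order of $\Pi$ lies in the same bin, and both vertices are light for $j$. There are $Rk$ bins, so by (9) the expected number of pairs $(v,j)$ that are not ordinary is $O(nk/\lambda)$.

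Describe $\Pi$ by giving $\Gamma$, the set of ordinary pairs, and every successor. A successor costs at most $\log\Delta$ bits in the ordinary case and $L$ bits otherwise. Since $L-\log\Delta\le2\lambda$, this gives $H(\Pi)\le nk(\log\Delta+O(1))$. Therefore
$$\delta\ge2\lambda-3\log\lambda-O(1).$$
Now (5) and (11) give $n\le2k(L-3\lambda+5\log\lambda+O(1))$, a contradiction. $\blacksquare$

### 3.4 The bounds on $N(k)$

*Proof of Theorems 1.1 and 1.2.* If $n=(2+o(1))k\log k$, then
$$L=\log k+\log\log k+O(1),\qquad\lambda=\log\log k+o(1).$$
So for large odd $k$, Theorem 3.1 applies at
$$n=\lfloor2k(\log k-\log\log k-11\log\log\log k)\rfloor,$$
and all smaller orders follow by taking subtournaments. Theorem 3.2 applies at
$$n=\lceil2k(\log k-\log\log k+8\log\log\log k)\rceil.$$
Thus $N(k)$ lies between these two values, which proves Theorem 1.1.

At $n=\lfloor2k\log k-3k\log\log k\rfloor$, the hypotheses of Theorems 3.1 and 3.3 both hold. This proves Theorem 1.2. $\blacksquare$

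## 4. Discussion and open problems

For a large committee, the first pattern out of reach is followed closely by almost all the others. An agenda on which $k$ voters can produce everything is only $O(k\log\log\log k)$ alternatives shorter than one on which they can produce almost nothing.

**Question 1.** *Is $N(k)=2k\log k-2k\log\log k+O(k)$?*

**Question 2.** *Let $N_1(k)$ be the smallest order of a tournament with no $k$-voter witness of unit margin. Is $N_1(k)=2k\log k-(4+o(1))k\log\log k$?*

Theorem 3.3 gives the upper bound. Our construction does not give the lower one, because it uses large margins inside the groups.

**Question 3.** *Is $N_1(k)<N(k)$ for every odd $k\ge5$?*

Theorem 1.2 answers this for all sufficiently large $k$. For $k=5$ it would follow from $N(5)\ge20$, which remains open.

## Appendix A. The anti-concentration lemma

### A.1 Proof of Lemma 2.5(a)

Put $W_j=(x_{>j},y_{<j})$. Given $W_j$, the coordinates $x_j$ and $y_j$ are independent, with laws $f_j$ and $g_j$. Let
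$$\omega_j=\sum_{a<b<a'<b'}f_j(a)g_j(b)f_j(a')g_j(b')\le1.$$
This is the conditional probability that independent samples $a,a'$ from $f_j$ and $b,b'$ from $g_j$ interlace. We first show that
$$\mathbb E\Bigl[\mathbf 1\{|M|\le u\}\sum_j\omega_j\Bigr]=O(u\sqrt k\log k).\tag{A.1}$$

Fix $\theta$ with $0<|\theta|\le1$, put $\psi=e^{i\theta M(x,y)}$, and define
$$\kappa_j=\mathbb E[\psi\mid W_j],\qquad K'_j=\mathbb E[\psi\mid W_j,x_j],\qquad K_j=\mathbb E[\psi\mid W_j,x_j,y_j].$$
Because $x$ and $y$ are independent, $K_j-K'_j$ and $K'_j-\kappa_j$ are conditional expectations of, respectively,
$$\mathbb E[\psi\mid x,y_{\le j}]-\mathbb E[\psi\mid x,y_{<j}]\qquad\text{and}\qquad\mathbb E[\psi\mid x_{\ge j},y]-\mathbb E[\psi\mid x_{>j},y].$$
Each of these two families consists of orthogonal martingale increments, whose mean squares sum to at most $1$. Hence
$$\sum_j\mathbb E|K_j-\kappa_j|^2\le4.\tag{A.2}$$

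Now condition on $W_j$. The terms of $M$ before $j$ depend only on $x$, and those after $j$ only on $y$. As a function of $(x_j,y_j)$, therefore, $K_j$ has the form
$$K_j(a,b)=\alpha(a)\beta(b)e^{i\theta\operatorname{sgn}(a-b)}.$$
For values $a<b<a'<b'$ of positive probability, it follows that
$$K_j(a,b)K_j(a',b')=e^{-2i\theta}K_j(a,b')K_j(a',b).$$

At least one of these four values is at distance at least $|\kappa_j|\sin(|\theta|/2)$ from $\kappa_j$. Otherwise all four would be non-zero, with arguments less than $|\theta|/2$ away from that of $\kappa_j$, and the identity would fail. Averaging over the four samples gives
$$\omega_j|\kappa_j|^2\sin^2(\theta/2)\le4\,\mathbb E\bigl[|K_j-\kappa_j|^2\mid W_j\bigr].$$

By (A.2), $\sum_j\mathbb E[\omega_j|\kappa_j|^2]=O(\theta^{-2})$. Since $\omega_j$ is a function of $W_j$, the Cauchy–Schwarz inequality yields
$$\Bigl|\mathbb E\Bigl[\psi\sum_j\omega_j\Bigr]\Bigr|=\Bigl|\sum_j\mathbb E[\omega_j\kappa_j]\Bigr|=O(\sqrt k/|\theta|).$$

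The Fejér kernel $\Phi(z)=\int_{-1}^1(1-|\tau|)e^{i\tau z}\,d\tau$ is non-negative, and exceeds $1/2$ for $|z|\le1$. So the left side of (A.1) is at most
$$2\,\mathbb E\Bigl[\Phi(M/u)\sum_j\omega_j\Bigr]\le2\int_{-1}^1\min\bigl\{k,\,O(u\sqrt k/|\tau|)\bigr\}\,d\tau=O(u\sqrt k\log k).$$
This proves (A.1).

It remains to compare $\omega_j$ with $\Omega_j=R\sum_a\tilde f_j(a)\tilde g_j(a)$. The function $\min(\tilde f_j,\tilde g_j)$ has sum at least $\Omega_j/\Lambda_*$ and maximum at most $\Lambda_*/R$. Summing its products over ordered quadruples of distinct points shows that
$$24\,\omega_j\ge\max\bigl(0,\ \Omega_j/\Lambda_*-3\Lambda_*/R\bigr)^4.$$
Thus $\Omega_j\le\Lambda_*(24\omega_j)^{1/4}+3\Lambda_*^2/R$. Multiply by $\mathbf 1\{|M|\le u\}$, average over $j$, and take expectations. Jensen's inequality and (A.1) give the claim. $\blacksquare$

### A.2 Proof of Lemma 2.5(b)

We use a simple case of Lenglart's (1977) inequality. Let $Y_j\ge0$ be adapted to a filtration, and let $\hat Y_j$ be its expectation given the preceding stage. Then for $\alpha,\beta>0$,
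$$\Pr\Bigl(\sum_jY_j\ge\alpha,\ \sum_j\hat Y_j\le\beta\Bigr)\le\beta/\alpha.\tag{A.3}$$
This is Markov's inequality for $\sum_jY_j\mathbf 1\{\sum_{i\le j}\hat Y_i\le\beta\}$, whose mean is at most $\beta$.

Let $Y_j$ indicate a collision at coordinate $j$. Reveal $x$ first, and then $y_1,\dots,y_k$. The expectation of $Y_j$ given the preceding stage is
$$Y'_j=\tilde g_j(x_j)\,\mathbf 1\{\tilde f_j(x_j)>0\}.$$
Now instead reveal $y$ first, and then $x_k,\dots,x_1$. The expectation of $Y'_j$ given the preceding stage is $Y''_j=\sum_a\tilde f_j(a)\tilde g_j(a)$, and $\sum_jY''_j=k\Omega/R\le\Omega$.

By (A.3), applied once in each filtration, the probability in (b) is at most
$$\Pr\Bigl(\sum_jY_j\ge1,\ \sum_jY'_j\le\varepsilon\Bigr)+\Pr\Bigl(\sum_jY'_j\ge\varepsilon,\ \sum_jY''_j\le\varepsilon^2\Bigr)\le2\varepsilon.\qquad\blacksquare$$
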